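\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{Building Load Control under a Wasserstein Chance Constraint with Right-Hand Side Uncertainty: A Short Proof of the Compact MILP Reformulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flexible building loads can be scheduled to absorb uncertain solar generation with a prescribed probability. Zhang and Dong (2021) model this requirement as an individual chance constraint with risk level $\alpha\in(0,1)$, imposed over a 1-Wasserstein ball of positive radius around $N$ samples, with unrestricted support. Their main theorem is an exact mixed integer linear programming (MILP) reformulation with $\lfloor\alpha N\rfloor+1$ auxiliary binary variables. We give a short proof from the definition of the Wasserstein distance. One direction is Markov's inequality for a truncation of the total generation. The other raises the largest samples just above the load. The proof uses no duality theorem, worst-case distribution, or knapsack problem. It covers every ground norm, with the radius multiplied by a dual-norm factor that equals one in the original statement.
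\end{abstract}

A fleet of heating, ventilation, and air conditioning (HVAC) units can consume solar photovoltaic (PV) power where it is produced. The operator must choose which units to run before the PV output is known, and usually has only a sample of past outputs. \citet{ZD} treat this building load control problem as a distributionally robust chance-constrained (DRCC) program. The load must cover the output with probability at least $1-\alpha$ under every distribution near the empirical one.

When nearness is measured by the Wasserstein distance, their Theorem~1 replaces this requirement by a compact MILP that involves only the $\lfloor\alpha N\rfloor+1$ largest of the $N$ sampled totals. In this paper, we give a simpler and self-contained proof of that theorem.

\subsection*{Relevant Literature}

The original proof goes through duality twice. It starts from the conditional value-at-risk (CVaR) reformulation of \citet{Xie}. That reformulation comes from the strong duality theorem of \citet{BM} and \citet{GK}, by evaluating an inner infimum and inverting the multiplier. \citet{ZD} then dualize the resulting linear program and solve the dual as a fractional knapsack problem. The short proof of strong duality by \citet{ZYG} simplifies the first link of this chain and leaves the others in place.

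A second stream works with transported mass. \citet[Theorem~2]{CKW} obtain, for open safety sets, the partial-sum criterion \eqref{eq:criterion} below. They quote the form of a worst-case distribution, distinguish two cases, and invert a partial-sum function. The closest elementary arguments that we know are recent. \citet[Section~EC.3]{CGV} record how much mass a coupling takes from each scalar sample, bound the tail probability by a fractional knapsack problem, and solve it greedily. To reach the compact MILP from there, one must also realize knapsack solutions approximately by distributions in the ball, and convert a bound on mass into a bound on cost. \citet[Theorems~1 and~4]{YJL} establish an exact mass-allocation program and this conversion in a more general, contextual model.

A third stream works with quantiles. \citet[Proposition~4]{LMWW} characterize the worst-case value-at-risk over a Wasserstein ball on the line by the integral that appears in \eqref{eq:S}. This route rests on the quantile formula for the distance, that is, on the optimality of the monotone coupling. \citet{Zhang} gives the criterion a water-filling interpretation.

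Our proof borrows from these works. The perturbation in Step~2 is a slightly enlarged version of the greedy, or water-filling, transport. The ramp function in Step~1 is implicit in the dual of \citet{Xie}, and \citet{HW} relate ramp losses to Wasserstein robustness. The role of the $(\lfloor\alpha N\rfloor+1)$st sample, both as the cutoff and in the big-M constants, is identified by \citet{HKKL}. Our contribution is a shorter route through these ingredients, on which no auxiliary optimization problem is set up or solved.

\subsection*{Summary of Main Contributions}

Throughout, the radius is positive, $0<\alpha<1$, and the support is unrestricted.
\begin{enumerate}
\item We prove Theorem~1 of \citet{ZD} with one test function and one perturbation. Their assumption on the capacity of the fleet is not needed, and the big-M constants and the dependence on the norm are explicit.
\item We show that the same two steps prove the known CVaR reformulation from which the original proof starts, for any reference distribution and any nonempty Borel set of violations in $\R^m$. This is not used in the main proof.
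\end{enumerate}

Section~\ref{sec:model} states the model, Section~\ref{sec:ref} contains the theorem and its complete proof, and Section~\ref{sec:concl} concludes. The moment-based and risk-adjustable formulations of \citet{ZD} are separate results and are not treated here.

\section{Model Formulation}\label{sec:model}

We fix one period and omit its index. Unit $\ell$ has mode $u_\ell\in\{0,1\}$ and consumes $P_\ell\ge0$ when it is on. The total load is
\[
L=\sum_{\ell}P_\ell u_\ell\ \le\ \bar L:=\sum_\ell P_\ell .
\]
The output of the $m$ PV panels is a random vector $\xi\in\R^m$ with total $\one^\top\xi$.

\subsection{Ambiguity Set}

Let $\PP_N$ be the empirical distribution of samples $\xi^1,\dots,\xi^N$, which need not be distinct. Given a norm $\|\cdot\|$ and a radius $\delta>0$, let
\[
\mathcal D=\{\PP:\ W(\PP,\PP_N)\le\delta\},\qquad
W(\PP,\PP')=\inf\{\E\|Y-X\|:\ Y\sim\PP,\ X\sim\PP'\}.
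\]
Here $\PP$ ranges over the Borel probability distributions on $\R^m$, and the infimum is over all joint distributions of $(X,Y)$ with the stated marginals.

Let $\kappa=\max\{\one^\top z:\|z\|\le1\}$ be the dual norm of $\one$. Then $|\one^\top z|\le\kappa\|z\|$ for all $z$. Dividing a maximizer by $\kappa$ gives a vector $v$ with
\[
\one^\top v=1,\qquad \|v\|=1/\kappa .
\]
For the 1-norm, and in particular for one panel with the absolute value, $\kappa=1$.

\subsection{DRCC Formulation}

For a risk level $\alpha\in(0,1)$, the distributionally robust (DR) chance constraint is
\begin{equation}\label{eq:drcc}
\inf_{\PP\in\mathcal D}\PP\bigl(\one^\top\xi\le L\bigr)\ge1-\alpha .
\end{equation}
The full control model also has an objective and deterministic temperature constraints. We reformulate \eqref{eq:drcc} for each fixed $L$, so these play no part in the argument.

\section{DRCC Reformulation under Wasserstein Ambiguity Set}\label{sec:ref}

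Number the samples so that the totals $p_n=\one^\top\xi^n$ satisfy $p_1\ge\dots\ge p_N$. Let $k=\lfloor\alpha N\rfloor\le N-1$, and write $y_+=\max\{y,0\}$.

\begin{theorem}[Theorem~1 of \citealp{ZD}]\label{thm:main}
Let $\delta>0$, $0<\alpha<1$, and $L\le\bar L$. Take any constants $M_n\ge\bar L-p_n$ and $M'_n\ge p_n-p_{k+1}$. The DR chance constraint \eqref{eq:drcc} holds if and only if there are $a_n,h_n$ such that
\begin{subequations}\label{eq:milp}
\begin{align}
&\frac1N\sum_{n=1}^k a_n+\Bigl(\alpha-\frac kN\Bigr)a_{k+1}\ge\kappa\delta,\label{eq:milp1}\\
&a_n\le L-p_n+M'_n(1-h_n),&&n=1,\dots,k+1,\label{eq:milp2}\\
&0\le a_n\le M_nh_n,\quad h_n\in\{0,1\},&&n=1,\dots,k+1.\label{eq:milp3}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
For $s$ uniform on $(0,1]$, the vector $X(s)=\xi^{\lceil Ns\rceil}$ has distribution $\PP_N$. Its total $x(s)=p_{\lceil Ns\rceil}$ is at least $q:=p_{k+1}$ for $s\le\alpha$, and at most $q$ for $s>\alpha$. Put
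\begin{equation}\label{eq:S}
S(L,\alpha)=\int_0^\alpha(L-x(s))_+\,ds
=\frac1N\sum_{n=1}^k(L-p_n)_++\Bigl(\alpha-\frac kN\Bigr)(L-p_{k+1})_+ .
\end{equation}
We show that \eqref{eq:drcc} and the feasibility of \eqref{eq:milp} are both equivalent to
\begin{equation}\label{eq:criterion}
S(L,\alpha)\ge\kappa\delta .
\end{equation}
Note that \eqref{eq:criterion} forces $L>q$, since otherwise the integrand vanishes.

\smallskip
\emph{Step 1: \eqref{eq:criterion} implies \eqref{eq:drcc}.}
The ramp $\varphi(y)=(\min\{y,L\}-q)_+$ is bounded, nonnegative, and 1-Lipschitz, and it equals $L-q$ for $y\ge L$. The value $\varphi(x(s))$ is $L-q-(L-x(s))_+$ for $s\le\alpha$ and zero for $s>\alpha$. So $\varphi(\one^\top\xi)$ has mean $\alpha(L-q)-S(L,\alpha)$ under $\PP_N$. Under any coupling, the means of $\varphi(\one^\top Y)$ and $\varphi(\one^\top X)$ differ by at most $\kappa\E\|Y-X\|$. Taking the infimum over couplings, we get for every $\PP\in\mathcal D$
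\[
(L-q)\,\PP(\one^\top\xi>L)\ \le\ \E_\PP\,\varphi(\one^\top\xi)\ \le\ \alpha(L-q)-S(L,\alpha)+\kappa\delta\ \le\ \alpha(L-q).
\]
Dividing by $L-q$ gives \eqref{eq:drcc}.

\smallskip
\emph{Step 2: \eqref{eq:drcc} implies \eqref{eq:criterion}.}
Suppose that $S(L,\alpha)<\kappa\delta$. The integral in \eqref{eq:S} is continuous in $(L,\alpha)$, so $S(L',\alpha')<\kappa\delta$ for some $L'>L$ and $\alpha'\in(\alpha,1)$. Let $Y(s)=X(s)+(L'-x(s))_+\,v$ for $s\le\alpha'$, and $Y(s)=X(s)$ otherwise. Then $\E\|Y-X\|=S(L',\alpha')/\kappa<\delta$, so the distribution of $Y$ lies in $\mathcal D$. But $\one^\top Y\ge L'>L$ with probability at least $\alpha'>\alpha$, so \eqref{eq:drcc} fails.

\smallskip
\emph{Step 3: \eqref{eq:milp} is feasible if and only if \eqref{eq:criterion} holds.}
For either value of $h_n$, constraints \eqref{eq:milp2}--\eqref{eq:milp3} give $a_n\le(L-p_n)_+$, so \eqref{eq:milp1} implies \eqref{eq:criterion}. Conversely, under \eqref{eq:criterion} we have $q<L\le\bar L$, hence $M_n\ge L-p_n$ and $M'_n\ge p_n-L$. Then $a_n=(L-p_n)_+$, with $h_n=1$ exactly when $L>p_n$, satisfies \eqref{eq:milp}.
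\end{proof}

\begin{remark}[Why the other steps disappear]
The ramp is matched to the perturbation. Suppose that $L>q$ and that the top $\alpha$ of the mass is raised to at least $L$. The ramp then grows by exactly as much as the total does, and afterwards it takes only the values $0$ and $L-q$. So nothing is lost in the Lipschitz bound or in Markov's inequality at level $L$. For this reason the single display in Step~1 replaces the sample-by-sample decomposition of a coupling, the greedy solution of a knapsack problem, and the conversion from mass to cost. It also covers ties among the samples and equality in \eqref{eq:criterion}. Neither the infimum in \eqref{eq:drcc} nor the one defining $W$ has to be attained.
\end{remark}

\begin{remark}[Relation to the original statement]
\citet{ZD} state the theorem for sufficiently large big-M constants and assume $\bar L>p_N$. The proof above does not use this assumption. They leave the norm unspecified and write $\delta$ on the right of \eqref{eq:milp1}. That is the case $\kappa=1$, which includes their one-panel experiments. For other norms the factor is necessary, as in Corollary~2 of \citet{Xie}: with one sample at the origin, \eqref{eq:drcc} is equivalent to $\alpha L\ge\kappa\delta$.

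After their proof they suggest $M'_n=p_n-p_k$, where the index should be $k+1$. For example, let $N=2$, $(p_1,p_2)=(2,0)$, $\alpha=3/4$, $\kappa\delta=1/4$, and $L=1$. Then \eqref{eq:criterion} holds, but $M'_1=0$ would force $a_1\le-1$. This does not affect their theorem.

Finally, the proof treats $L\le\bar L$ as an arbitrary real number and works with any nonzero vector in place of $\one$. Like the original, it therefore applies to general individual chance constraints with right-hand side uncertainty, with binary or continuous decisions.
\end{remark}

Steps 1 and 2 do not depend on finite support or on the shape of the constraint. They also prove the CVaR reformulation of \citet[Theorem~1]{Xie} and \citet[Theorem~3]{CKW}, which covers joint chance constraints. A version for general reference distributions is stated by \citet[Theorem~5]{SJ}.

\begin{proposition}\label{prop:general}
Let $\PP_0$ be a Borel probability distribution on $\R^m$, with expectation $\E_0$. Let $V\subseteq\R^m$ be a nonempty Borel set and $d(\xi)=\inf_{z\in V}\|\xi-z\|$. Let $\delta>0$ and $0<\alpha<1$. Then $\PP(V)\le\alpha$ for all $\PP$ with $W(\PP,\PP_0)\le\delta$ if and only if
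\begin{equation}\label{eq:cvar}
\alpha\gamma-\E_0(\gamma-d)_+\ge\delta\quad\text{for some }\gamma\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
The argument is given in Appendix~\ref{app:general}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We proved the compact MILP reformulation of \citet{ZD} directly from the definition of the Wasserstein distance. For a positive radius and unrestricted support, the DR chance constraint holds exactly when raising the top $\alpha$ of the empirical mass to the load costs at least the radius. Markov's inequality for a ramp shows that this condition suffices, and raising slightly more mass slightly higher shows that it is necessary. The binary variables only encode the positive parts in this cost.

\appendix

\section{Proof of Proposition~\ref{prop:general}}\label{app:general}

Suppose that \eqref{eq:cvar} holds. Then $\gamma>0$ because $\delta>0$. The ramp $(\gamma-d)_+$ is bounded, nonnegative, and 1-Lipschitz, and it equals $\gamma$ on $V$. As in Step~1, every $\PP$ with $W(\PP,\PP_0)\le\delta$ satisfies
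\[
\gamma\,\PP(V)\le\E_\PP(\gamma-d)_+\le\E_0(\gamma-d)_++\delta\le\alpha\gamma .
\]

Now suppose that \eqref{eq:cvar} fails. Choose a quantile $\gamma\ge0$ with $\PP_0(d<\gamma)\le\alpha\le\PP_0(d\le\gamma)$. Let $w$ equal $1$ on $\{d<\gamma\}$ and $0$ on $\{d>\gamma\}$. On $\{d=\gamma\}$, let it be a constant in $[0,1]$ chosen so that $\E_0w=\alpha$. Since $(\gamma-d)_+=w\cdot(\gamma-d)$,
\[
\E_0[wd]=\alpha\gamma-\E_0(\gamma-d)_+<\delta .
\]
Pick $\varepsilon\in(0,1)$ with $\E_0[wd]+2\varepsilon\le\delta$. Fix a sequence in $V$ that is dense in $V$, and let $T(\xi)$ be its first term at distance less than $d(\xi)+\varepsilon$ from $\xi$. This defines a Borel map. Draw $\xi$ from $\PP_0$, move it to $T(\xi)$ with probability
\[
w'(\xi)=w(\xi)+\varepsilon\,\frac{1-w(\xi)}{1+d(\xi)}\in[0,1],
\]
and otherwise leave it in place. The resulting distribution $\PP$ satisfies
\[
W(\PP,\PP_0)\le\E_0[w'\cdot(d+\varepsilon)]\le\E_0[wd]+2\varepsilon\le\delta .
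\]
Since $d$ is finite and $\E_0[1-w]=1-\alpha>0$, we also have $\PP(V)\ge\E_0w'>\alpha$. \qed

\end{document}
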